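# Lipschitz Projection to Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection to fairness of a regressor is its closest regressor satisfying demographic parity. This map is discontinuous: two estimators that agree to any prescribed precision may be projected to very different predictions. We ask whether a Lipschitz map can make every regressor exactly fair while leaving fair regressors unchanged. We show that a randomized post-processing does so, with no assumption on the data distribution. For continuous features, the best possible Lipschitz constant is of order $\pi_{\min}^{-1/4}$, where $\pi_{\min}$ is the weight of the smallest group. If the map may lose at most $\alpha\ge2$ times the cost of fairness, the best constant is of order $\max\{\pi_{\min}^{-1/4},(\alpha\pi_{\min})^{-1/2}\}$. Every $\alpha>1$ is compatible with Lipschitz continuity, and $\alpha=1$ is not.

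## 1. Introduction

Predictive models are retrained routinely. When they inform decisions about people, a negligible change in the model should have a negligible effect on these decisions. Fairness corrections can work against this requirement, since they may increase the disagreement between equally good models [Lon+23]. Is this instability a defect of particular corrections, or a consequence of fairness itself?

We study this question in regression, where $Y\in\mathbb R$ is predicted from features $X$ and a sensitive variable $S\in[k]$. A regressor $g$ satisfies *demographic parity*, or is *fair*, if $g(X,S)$ is independent of $S$. Le Gouic, Loubes and Rigollet [LLR20], and independently Chzhen et al. [Chz+20], identified the fair regressor closest in $L^2$ to a given regressor $f$. This *projection to fairness* transports the conditional distributions of $f$ given $S$ to their Wasserstein barycenter [AC11].

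On the real line, the barycenter depends on $f$ in a Lipschitz way. The assignment of predictions to individuals does not, because it goes through their ranks. Accordingly, the estimation guarantees of [Chz+20] require densities bounded above and below, and those of [Fuk25] require regular transport maps.

The stability theory of optimal transport does not remove this difficulty. The Hölder bounds of [DM23] concern a fixed source with a regular density. Entropic maps are Lipschitz in the target measure [CCL24], with the sharp constant $1+2B^2/\varepsilon$ for regularization $\varepsilon$ and supports of radius $B$ [DNP24]. Entropic regularization has also been used for approximate demographic parity [CHT24]. However, a fixed amount of regularization incurs an additive loss, and it alters regressors that were already fair.

### Our contributions.

We construct a post-processing that is exactly fair, is the identity on fair regressors, and is Lipschitz on the whole of $L^2$. Its loss can be kept within any factor $\alpha>1$ of the optimum. It requires no density, no bounded range and no smoothness. We also prove a lower bound that applies to all maps, whether or not they are post-processings. For $\alpha\in[2,\infty]$, the two bounds show that the optimal Lipschitz constant is

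$$
\max\big\{\pi_{\min}^{-1/4},\ (\alpha\,\pi_{\min})^{-1/2}\big\}
$$

up to universal constants. To our knowledge, the existence of such a map was not known even for two groups of equal weight.

Some ingredients have precedents. Adding noise before matching quantiles is the *jittering* of [Chz+20], where a small fixed noise breaks ties. Our noise is local and multiscale. Its size is governed by the distance to fairness, in the spirit of Whitney-type extension arguments [LN05], and its analysis uses a nearest-neighbor radius similar to that of [CCM11]. Approximation ratios are traded against Lipschitz constants for graph algorithms in [KY23].

Section 2 sets up the problem and Section 3 gives the lower bound. Section 4 contains the construction, and Section 5 applies it to estimation. The theorems are proved in Appendix A.

## 2. Stable projections

Let $k\ge2$, $\pi_s=\mathbb P(S=s)>0$ and $\pi_{\min}=\min_s\pi_s\le1/2$. Denote by $L^2$ the space of square-integrable regressors $f(X,S)$. As in [LLR20], fair regressors may be randomized: they may depend on a *seed* $\omega$ independent of $(Y,X,S)$. We write $\|g\|^2=\mathbb E[g(X,S,\omega)^2]$, so that two randomized regressors are compared on the same seed. Let $\mathcal G$ be the closed set of square-integrable, possibly randomized, fair regressors.

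The *fairness profile* of $f$ is the vector $\boldsymbol\mu=(\mu_s)_{s\in[k]}$ of conditional distributions of $f(X,S)$ given $S=s$ [LLR20]. Let $Q_s$ be the quantile function of $\mu_s$. The barycenter $\bar\nu$ has quantile function $\bar Q=\sum_s\pi_sQ_s$. Set

$$
d(f)^2=\sum_s\pi_s\int_0^1|Q_s-\bar Q|^2 .
$$

Recall that $W_2$ is the $L^2$ distance between quantile functions. Hence every $g\in\mathcal G$ with distribution $\nu$ satisfies

$$
\|g-f\|^2\ \ge\ \sum_s\pi_sW_2^2(\mu_s,\nu)=d(f)^2+W_2^2(\bar\nu,\nu).\tag{1}
$$

The projection to fairness attains the value $d(f)^2$. When the $\mu_s$ have continuous CDFs $F_{\mu_s}$, it is given by $\bar Q\circ F_{\mu_s}(f(x,s))$. For the Bayes regressor $\eta=\mathbb E[Y|X,S]$, the excess risk of $g$ is $\|g-\eta\|^2$, so that $d(\eta)^2$ is the *cost of fairness*.

**Definition 1** (Stable projection). A map $\Pi:L^2\to\mathcal G$ is

- a *retraction* if $\Pi f=f$ whenever $f$ is fair;
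- *$\alpha$-accurate* if $\|\Pi f-f\|^2\le\alpha\, d(f)^2$ for all $f$;
- *$L$-Lipschitz* if $\|\Pi f-\Pi f'\|\le L\|f-f'\|$ for all $f,f'$.

An $\alpha$-accurate map is a retraction. By convention, an $\infty$-accurate map is any retraction.

**Definition 2** (Post-processing). The map $\Pi$ is a *post-processing* if $\Pi f=\Phi_S^{\boldsymbol\mu}(f(X,S),\omega)$, where the functions $\Phi_s^{\boldsymbol\mu}$ depend only on the weights $(\pi_s)$ and on the profile $\boldsymbol\mu$ of $f$.

To see that the projection to fairness is unstable, label the groups so that $\pi_1=\pi_{\min}$. Let $g\in L^2$ be fair with a symmetric distribution, and consider

$$
f_\tau=\tau g\,\mathbf 1_{\{S=1\}}+g\,\mathbf 1_{\{S\ne1\}},\qquad \tau\in[-1,1].\tag{2}
$$

If $g$ has a density and $\tau\neq0$, the projection of $f_\tau$ equals $\operatorname{sign}(\tau)(1-\pi_1+\pi_1|\tau|)\,g$ on the first group. It jumps when $\tau$ changes sign.

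## 3. A lower bound on the Lipschitz constant

The path (2) also constrains every other retraction. Its endpoints are fair, and they rank the first group in opposite orders. Suppose that $g$ takes the values $\pm1$. The predictions of the first group must then cross the interval $(-1,1)$. Fairness forces the same fraction of every other group to be in this interval at the same time. So either the first group crosses quickly, or many other individuals are disturbed.

**Theorem 3.** *Assume that the distribution of $X$ given $S=s$ is atomless for every $s$. Every $L$-Lipschitz retraction satisfies*

$$
L\ge\Big(\frac{1-\pi_{\min}}{\pi_{\min}}\Big)^{1/4}.
$$

*If it is $\alpha$-accurate for some finite $\alpha$, then $\alpha>1$ and*

$$
L\ge\frac{(1-\pi_{\min})^{3/2}}{\sqrt{(\alpha-1)\pi_{\min}}}.
$$

**Remark 4.** Suppose instead that $S$ is atomless and that some fair $g\in L^2$ is uniform on $\{-1,1\}$. The proof applies with $\{S=1\}$ replaced by $\{S\in B\}$ for sets $B$ of arbitrarily small probability. In this case no Lipschitz retraction exists.

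**Remark 5.** In the setting of Theorem 3, a post-processing without a seed cannot be a continuous retraction. Let $f$ take values in $\{0,1\}$, with mean $\frac12+\delta$ in the first group and $\frac12$ in the others. For $0<\delta<\frac12$, the only fair functions of $(f,S)$ are constants. Yet such an $f$ can be arbitrarily close to a fixed nonconstant fair regressor.

## 4. Lipschitz projection to fairness

### 4.1. Smoothing at the local scale of unfairness

Quantile matching is unstable where it sends a region of high density to a region of low density. We therefore smooth the distributions before matching them. The amount of smoothing is prescribed by a function $D(x,r)$. Informally, $D(x,r)$ is the mass of individuals with a score within $r$ of $x$ who should receive a noise of size $r$.

**Definition 6** (Demand). A *demand* is a continuous function $D:\mathbb R\times(0,\infty)\to(0,\infty)$ such that $|D|:=\iint D\,dx\,dr<\infty$ and, for all $x,x'$ and $r\le r'$,

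$$
\Big(\frac r{r'}\Big)^{5/2}\le\frac{D(x,r')}{D(x,r)}\le\Big(\frac r{r'}\Big)^{1/2},
\qquad
\frac{D(x',r)}{D(x,r)}\le\Big(1+\frac{|x-x'|}{r}\Big)^2.\tag{3}
$$

Let $\psi(z)=(1-z^2)_+^4$ and $\psi_{x,r}(z)=\psi((z-x)/r)$. Given a finitely supported probability measure $\mu$ and a demand $D$, define

$$
m(x,r)=\int\psi_{x,r}\,d\mu,\qquad h=\frac{D}{D+m},\qquad
\Lambda(z,\rho)=\iint\log_+\!\Big(\frac r\rho\Big)\,\psi_{x,r}(z)\,h(x,r)\,\frac{dx\,dr}{r^2}.
$$

The function $\Lambda(z,\cdot)$ decreases continuously from $\infty$ to $0$ (Lemma 10). Our seed is a pair $\omega=(V,\xi)$ of independent variables, uniform on $(0,1)$ and on $[-2,2]$ respectively. For $Z\sim\mu$ independent of $\omega$, define a radius $R$ and a jittered score $\tilde Z$ by

$$
\Lambda(Z,R)=V,\qquad \tilde Z=Z+R\,\xi.\tag{4}
$$

We call the distribution of $\tilde Z$ the *$D$-smoothing* of $\mu$.

Our demands are built from the displacements made by the projection to fairness. For $c\in\mathbb R$ and $\ell\ge0$, let

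$$
\varphi(c,\ell;x,r)=\Big(\frac\ell r\Big)^{1/2}\frac{\ell^2}{\ell^2+r^2+(x-c)^2}.
$$

This function increases with $\ell$ and satisfies (3) when $\ell>0$. By scaling, its integral in $(x,r)$ is $c_0\ell^2$ for a finite universal constant $c_0$. For a step function $\ell:(0,1)\to[0,\infty)$, put

$$
D[\ell](x,r)=\int_0^1\varphi\big(\bar Q(u),\ell(u);x,r\big)\,du .
$$

Unless $\ell=0$ almost everywhere, this is a demand, and $|D[\ell]|=c_0\int\ell^2$.

### 4.2. The stable projection

Fix $\beta\in(0,1]$ and $\theta\in[\pi_{\min},\sqrt{\pi_{\min}}]$. We describe the map for finitely supported profiles. It extends to all of $L^2$ by continuity.

**Algorithm to construct a stable fair regressor**

1. If $f$ is fair, return $f$. Otherwise set $\ell_s=|Q_s-\bar Q|$ and $\ell_{\max}=\max_s\ell_s$.
2. Form the demands
$$
D_\star=\beta\Big(\theta D[\ell_{\max}]+\sum_t\pi_tD[\ell_t]\Big),\qquad D_s=D_\star+\beta D[\ell_s].
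$$
3. Let $\kappa$ be the $D_\star$-smoothing of $\bar\nu$, and let $\tilde\mu_s$ be the $D_s$-smoothing of $\mu_s$. Put $T_s=F_\kappa^{-1}\circ F_{\tilde\mu_s}$.
4. On $\{S=s\}$, jitter $Z=f(X,s)$ by (4) using $(\mu_s,D_s)$, and return $\Pi f=T_s(\tilde Z)$.

The output has distribution $\kappa$ in every group, so it is exactly fair. The parameter $\theta$ is the share of the largest displacement that all groups help to absorb. It balances the two effects described in Section 3.

**Theorem 7.** *For every $\varepsilon>0$ there are constants $\beta$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\alpha\in[1+\varepsilon,\infty]$ and $\theta=\min\{\alpha\pi_{\min},\sqrt{\pi_{\min}}\}$. For any distribution of $(X,S)$, the algorithm extends to a post-processing $\Pi:L^2\to\mathcal G$ that is $\alpha$-accurate and $L$-Lipschitz with*

$$
L=C_\varepsilon\max\big\{\pi_{\min}^{-1/4},\,(\alpha\pi_{\min})^{-1/2}\big\}.
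$$

By Theorem 3, this value is optimal up to a factor depending only on $\varepsilon$. For $k$ groups of equal weight, the best constant is of order $k^{1/4}$. It becomes of order $k^{1/2}$ if the loss must stay within twice the cost of fairness.

Since $X$ is arbitrary, we may take it to be a pair of scores. Thus, for any square-integrable $Z,Z'$ with profiles $\boldsymbol\mu,\boldsymbol\mu'$,

$$
\big\|\Phi_S^{\boldsymbol\mu}(Z,\omega)-\Phi_S^{\boldsymbol\mu'}(Z',\omega)\big\|\le L\,\|Z-Z'\|.\tag{5}
$$

**Remark 8.** Within a group, the map treats similar individuals similarly, in the spirit of [Dwo+12]. For $\mu_s\otimes\mu_s$-almost all $(z,z')$,

$$
\mathbb E\big|\Phi_s^{\boldsymbol\mu}(z,\omega)-\Phi_s^{\boldsymbol\mu}(z',\omega)\big|^2\le L^2|z-z'|^2 .
$$

Indeed, the set $B$ of pairs violating this inequality is symmetric. On $\{S=s\}$, draw $Z,Z''$ independently from $\mu_s$ and put $Z'=Z''$ if $(Z,Z'')\in B$. In all other cases put $Z'=Z$. Then $Z'$ has profile $\boldsymbol\mu$, and (5) forces $B$ to be null.

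## 5. Estimation of the stable fair regressor

The fair regressor $g^\circ=\Pi\eta$ has excess risk at most $\alpha$ times the cost of fairness. In return for this factor, its individual predictions can be estimated without any regularity assumption.

We use a transductive setup as in [LLR20], with known weights. Let $\hat\eta\in L^2$ be an estimator trained on separate data, which we regard as fixed. In each group we observe $N_s$ independent copies $X_{s,i}$ of $X$ given $S=s$, with independent seeds $\omega_{s,i}$. Let $\hat{\boldsymbol\mu}$ and $\boldsymbol\mu^N$ be the empirical profiles of $\hat\eta$ and $\eta$. We predict

$$
\hat g_{s,i}=\Phi_s^{\hat{\boldsymbol\mu}}\big(\hat\eta(X_{s,i},s),\omega_{s,i}\big).
$$

Given the features, the prediction for a uniformly chosen member of group $s$ has a distribution that does not depend on $s$.

**Theorem 9.** *For any $\eta,\hat\eta\in L^2$, with $L$ as in Theorem 7,*

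$$
\Big(\mathbb E\sum_s\frac{\pi_s}{N_s}\sum_{i=1}^{N_s}\big|\hat g_{s,i}-g^\circ(X_{s,i},s,\omega_{s,i})\big|^2\Big)^{1/2}
\le L\|\hat\eta-\eta\|+2L\Big(\sum_s\pi_s\,\mathbb EW_2^2(\mu_s^N,\mu_s)\Big)^{1/2}.
$$

The last term tends to zero as the $N_s$ grow, and it involves no labels. With enough unlabeled data, $g^\circ$ is therefore estimated at the rate of unconstrained regression.

## 6. Conclusion

Exact demographic parity is compatible with Lipschitz stability and with a nearly optimal loss. The price of stability is determined by the weight of the smallest group.

Two questions are left open. Our bounds match when $\alpha$ stays away from $1$, but they do not give the order of the optimal constant as $\alpha\downarrow1$. Also, Remark 5 excludes only deterministic post-processings. A deterministic Lipschitz retraction that uses the features in some other way may still exist.

## Appendix A. Proofs

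Throughout, $\pi$ stands for $\pi_{\min}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\lesssim_K$ hides a constant depending only on $K$. By (3), we have $D(x',r')\asymp D(x,r)$ whenever $|x-x'|\lesssim r\asymp r'$.

### A.1. Proof of Theorem 3

Since the conditional distributions are atomless, some fair $g\in L^2$ is uniform on $\{-1,1\}$. Define $f_\tau$ by (2) and let $g_\tau=\Pi f_\tau$. Then $g_{\pm1}=f_{\pm1}$ and $\|f_\tau-f_{\tau'}\|=\sqrt\pi\,|\tau-\tau'|$. Hence

$$
\mathbb E\big[|g_\tau-g_{\tau'}|^2\,\big|\,S=1\big]\le L^2|\tau-\tau'|^2 .
$$

Let $\chi\ge0$ be $1$-Lipschitz and supported in $[-1,1]$, with antiderivative $H$. Put $J(\tau)=\mathbb E[gH(g_\tau)\,|\,S=1]$, so that $J(1)-J(-1)=\int\chi$. Taylor's formula, the Cauchy–Schwarz inequality and the independence of $g_\tau$ and $S$ give

$$
|J(\tau')-J(\tau)|\le L\|\chi(g_\tau)\|\,|\tau'-\tau|+\tfrac12L^2|\tau'-\tau|^2 .
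$$

The function $\tau\mapsto\|\chi(g_\tau)\|$ is continuous. Summing over finer and finer partitions, we obtain

$$
\int\chi\le L\int_{-1}^1\|\chi(g_\tau)\|\,d\tau.\tag{6}
$$

First take $\chi(z)=(1-|z|)_+$. On $\{S\ne1\}$ we have $g=g_1=g_{-1}$ and $\chi(g_\tau)\le|g_\tau-g|$. By fairness,

$$
(1-\pi)\|\chi(g_\tau)\|^2\le\min_\pm\|g_\tau-g_{\pm1}\|^2\le L^2\pi(1-|\tau|)^2 .
$$

Then (6) gives $1\le L^2\sqrt{\pi/(1-\pi)}$, which is the first claim.

Next take $\chi(z)=(1-\pi-|z|)_+$. The barycenter of the profile of $f_\tau$ is supported on $\pm(1-\pi+\pi|\tau|)$, where $\chi$ vanishes. So $\|\chi(g_\tau)\|$ is at most the $W_2$ distance from this barycenter to the distribution of $g_\tau$. By (1),

$$
\|\chi(g_\tau)\|^2\le(\alpha-1)\,d(f_\tau)^2=(\alpha-1)\pi(1-\pi)(1-|\tau|)^2 .
$$

Now (6) gives $(1-\pi)^2\le L\sqrt{(\alpha-1)\pi(1-\pi)}$, which is the second claim. ∎

### A.2. Properties of the smoothing

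Fix a finitely supported $\mu$ and a demand $D$. Their *local scale* is

$$
a(t)=\inf\{r>0:\ \mu([t-r,t+r])\ge D(t,r)\}.
$$

Since $D(t,\cdot)$ decreases continuously from $\infty$ to $0$, the number $a=a(t)$ is positive and finite, and

$$
\mu((t-a,t+a))\le D(t,a)\le\mu([t-a,t+a]).\tag{7}
$$

**Lemma 10.** *For all $t,t',z,x$ and $r,\rho>0$,*

$$
a(t')\le16\big(a(t)+|t-t'|\big),\tag{8}
$$

$$
\sqrt{\psi_{x,r}(z)}\;h(x,r)\lesssim\big(a(z)/r\big)^{1/4},\qquad \Lambda(z,\rho)\lesssim\big(a(z)/\rho\big)^{1/4}.\tag{9}
$$

*The function $\Lambda(z,\cdot)$ is a decreasing bijection of $(0,\infty)$. The solution $\rho_0(z)$ of $\Lambda(z,\rho_0)=1$ satisfies $\rho_0(z)\gtrsim a(z)$.*

*Proof.* Let $r=a(t)+|t-t'|$. By (7) and (3),

$$
\mu([t'-r,t'+r])\ge D(t,a(t))\ge D(t,r)\ge\tfrac14D(t',r)\ge D(t',16r),
$$

which gives (8).

For (9), write $a=a(z)$ and $\delta=1-|z-x|/r$. We may assume $\delta>0$, and then $\delta^4\le\psi_{x,r}(z)\le16\delta^4$. If $\delta r<2a$, then

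$$
\sqrt{\psi_{x,r}(z)}\,h\le4\delta^2\le4\delta^{1/4}\lesssim(a/r)^{1/4}.
$$

Otherwise $a\le r$ and $\psi_{x,r}\ge(\delta/2)^4$ on $[z-a,z+a]$, so that $m(x,r)\ge(\delta/2)^4D(z,a)$. Also $D(x,r)\le4(a/r)^{1/2}D(z,a)$. Therefore

$$
\psi_{x,r}(z)\,h^2\le16\delta^4D/m\lesssim(a/r)^{1/2}.
$$

This proves the first bound in (9). The second follows by integrating over $|x-z|<r$ and $r>\rho$, since $\psi\le\sqrt\psi$.

The function $\Lambda(z,\cdot)$ is thus finite, continuous, strictly decreasing, and tends to $0$. If $r<a/2$ and $|x-z|<r$, then (7) gives

$$
m(x,r)\le D(z,a)\le D(z,r)\le4D(x,r),
$$

so $h(x,r)\ge1/5$. Hence $\Lambda(z,\rho)\gtrsim\log^2(a/(2\rho))$ for $\rho<a/2$, which proves the remaining claims. ∎

Given $Z=z$, the radius $R$ has density $p(z,\rho)/\rho$ on $(\rho_0(z),\infty)$, where

$$
p(z,\rho)=-\rho\,\partial_\rho\Lambda(z,\rho)=\iint_{r>\rho}\psi_{x,r}(z)\,h(x,r)\,\frac{dx\,dr}{r^2}.
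$$

Say that two probability measures $\mu,\nu$ are *$(D,K)$-close* if, for all $t\in\mathbb R$ and $r>0$,

$$
F_\mu(t)\le F_\nu(t+r)+KD(t,r)\quad\text{and}\quad F_\nu(t)\le F_\mu(t+r)+KD(t,r).
$$

This property is preserved when $D$ increases. It is also transitive: applying the definition twice with $r/2$ and using (3), constants $K_1$ and $K_2$ combine into a constant $\lesssim K_1+K_2$.

**Lemma 11.** *Let $\tilde\mu$ be the $D$-smoothing of $\mu$. Then:*

*(i) $\mathbb ER^2\le|D|/2$;*

*(ii) $\mu$ and $\tilde\mu$ are $(D,C)$-close for a universal constant $C$;*

*(iii) $\tilde\mu$ has a continuous density $q$, and $q(t)\asymp D(t,a(t))/a(t)$ for all $t$.*

*Proof.* We use repeatedly that $\int\psi_{x,r}h\,d\mu=mh$ lies between $\frac12\min(m,D)$ and $\min(m,D)$. First,

$$
\mathbb ER^2\le\int\!\!\int_0^\infty\rho\,p(z,\rho)\,d\rho\,d\mu(z)=\frac12\iint mh\,dx\,dr,
$$

which gives (i). Next, by (3),

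$$
\int_{|z-t|\le2\rho}p(z,\rho)\,d\mu(z)\le\iint_{r>\rho,\ |x-t|\le3r}D(x,r)\frac{dx\,dr}{r^2}\lesssim\int_\rho^\infty D(t,r)\frac{dr}r\lesssim D(t,\rho).\tag{10}
$$

Each of the events $\{Z\le t,\ \tilde Z>t+r\}$ and $\{\tilde Z\le t,\ Z>t+r\}$ implies $2R\ge r$ and $|Z-t|\le2R$. By (10), its probability is $\lesssim\int_{r/2}^\infty D(t,\rho)\,d\rho/\rho\lesssim D(t,r)$. This proves (ii).

The density of $\tilde Z$ is

$$
q(t)=\mathbb E\Big[\frac{\mathbf 1\{|Z-t|\le2R\}}{4R}\Big].
$$

It is continuous because $R$ is bounded away from zero and has no atom given $Z$. Write $a=a(t)$. On the event $\{|Z-t|\le2R\}$, Lemma 10 gives $a\le16(a(Z)+2R)\lesssim R$. So (10) yields, for a universal $c>0$,

$$
q(t)\lesssim\int_{ca}^\infty D(t,\rho)\frac{d\rho}{\rho^2}\lesssim\frac{D(t,a)}a .
$$

For the lower bound, let

$$
b(z)=\int_{4a}^{5a}\!\int_{t-a}^{t+a}\psi_{x,r}(z)\,h(x,r)\,\frac{dx\,dr}{r^2}\le1 .
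$$

For $(x,r)$ in this range, $\psi_{x,r}\ge\psi(1/2)$ on $[t-a,t+a]$. Hence $mh\gtrsim D(t,a)$ by (7) and (3), and so $\int b\,d\mu\gtrsim D(t,a)$.

If $b(z)>0$, then $|z-t|\le6a$ and $a(z)\lesssim a$. We claim that, for a universal $C\ge4$,

$$
\mathbb P(3a\le R\le Ca\mid Z=z)\gtrsim b(z).
$$

If $\rho_0(z)\le3a$, this holds because $p(z,\rho)\ge b(z)$ for $\rho\in[3a,4a]$. Otherwise $R>3a$ surely, and $\mathbb P(R>Ca\mid Z=z)\le\Lambda(z,Ca)\le1/2$ for large $C$, by (9). On the event in the claim, $|Z-t|\le2R$. Therefore $q(t)\gtrsim a^{-1}\int b\,d\mu\gtrsim D(t,a)/a$. ∎

For $w\ge0$ and $M\ge1$, write

$$
\langle w\rangle_M(x,r)=\frac1r\int_{x-Mr}^{x+Mr}w(t)\,dt .
$$

The next lemma bounds the stretching caused by quantile matching.

**Lemma 12.** *Let $D_\star\le D$ be demands, and let $\mu,\nu$ be finitely supported and $(D,K)$-close, with $K\ge1$. Let $\tilde\mu$ be the $D$-smoothing of $\mu$, let $\kappa$ be the $D_\star$-smoothing of $\nu$, and let $a_\star$ be the local scale of $(\nu,D_\star)$. Put*

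$$
T=F_\kappa^{-1}\circ F_{\tilde\mu},\qquad w(t)=\frac{D(t,a_\star(t))}{D_\star(t,a_\star(t))}.
$$

*There is $M=M(K)$ such that, for all $z$ and all $\rho\ge\rho_0(z)$,*

$$
\mathbb E\big[T'(z+\rho\xi)^2\big]\lesssim_K\langle w\rangle_M(z,\rho).
$$

*Proof.* By Lemma 11(ii) and transitivity, $\tilde\mu$ and $\kappa$ are $(D,CK)$-close. Fix $t$ and write $a=a(t)$. By (8), $a(t')\asymp a$ for $|t'-t|\le a/32$. Lemma 11(iii) then shows that

$$
\tilde\mu([t-a,t])\gtrsim D(t,a),\qquad\tilde\mu([t,t+a])\gtrsim D(t,a).\tag{11}
$$

For $r\ge a$, set $t_-=t-2a-r$ and $t_+=t+a+r$. Let $(F_1,F_2)$ be either $(F_{\tilde\mu},F_\kappa)$ or $(F_\mu,F_\nu)$. Closeness and (3) give

$$
F_2(t_+)\ge F_1(t+a)-e,\qquad F_2(t_-)\le F_1(t-2a)+e,\qquad e\lesssim K(a/r)^{1/2}D(t,a).
$$

Take $r=C'K^2a$ with $C'$ a large universal constant. For the first pair, (11) yields $F_\kappa(t_-)<F_{\tilde\mu}(t)<F_\kappa(t_+)$. Thus $t':=T(t)$ lies in $[t_-,t_+]$, and

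$$
|T(t)-t|\lesssim_Ka(t).\tag{12}
$$

For the second pair, (7) yields $\nu([t_-,t_+])\ge D(t,a)/2$.

Let $r'=\max\{t_+-t_-,64a\}$. The interval $[t'-r',t'+r']$ contains $[t_-,t_+]$, and

$$
D_\star(t',r')\le D(t',r')\le4(a/r')^{1/2}D(t,a)\le D(t,a)/2 .
$$

Hence $a_\star(t')\le r'\lesssim_Ka$. Since $D(t',r)/r$ decreases with $r$,

$$
q(t)\lesssim\frac{D(t,a)}a\lesssim_K\frac{D(t',r')}{r'}\le\frac{D(t',a_\star(t'))}{a_\star(t')}.
$$

By Lemma 11(iii), the density of $\kappa$ at $t'$ is $\gtrsim D_\star(t',a_\star(t'))/a_\star(t')$. Dividing, we obtain $T'(t)\lesssim_Kw(T(t))$.

Finally, let $I=[z-2\rho,z+2\rho]$. By Lemma 10, $a(t)\lesssim\rho$ on $I$. By (12), $T(I)\subset[z-M\rho,z+M\rho]$ for some $M=M(K)$. A change of variables gives

$$
\int_I(T')^2\lesssim_K\int_I(w\circ T)\,T'=\int_{T(I)}w\le\rho\,\langle w\rangle_M(z,\rho).
$$

Dividing by $|I|=4\rho$ concludes the proof. ∎

### A.3. Variation of the radius

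Suppose now that $Z$ and $D$ depend smoothly on a parameter $\tau$, and denote derivatives in $\tau$ by dots. Assume that $Z$ follows one of finitely many affine trajectories, with fixed probabilities. Differentiability will be checked in Section A.4.

For a function $\sigma(x,r)$, which may also depend on $(Z,\dot Z)$, define

$$
\mathsf A[\sigma]=\frac R{p(Z,R)}\iint\log_+\!\Big(\frac rR\Big)\,\psi_{x,r}(Z)\,h\,\sigma\,\frac{dx\,dr}{r^2}.
$$

Differentiating $\Lambda(Z,R)=V$ gives $\dot R=\mathsf A[\sigma]$ with $\sigma=\partial_\tau\log(\psi_{x,r}(Z)h)$. Thus $\dot R=\dot R_0+\mathsf B[\dot D]$, where

$$
\dot R_0=\mathsf A\Big[\frac{\psi_{x,r}'(Z)}{\psi_{x,r}(Z)}\dot Z-\frac{\dot m}{D+m}\Big],\qquad
\mathsf B[\Delta]=\mathsf A\Big[(1-h)\frac\Delta D\Big].
$$

The first term accounts for the motion of the scores. The second is linear in the variation of the demand.

**Lemma 13.** *We have $\mathbb E\dot R_0^2\lesssim\mathbb E\dot Z^2$. Moreover, for any function $\Delta(x,r)$, any $w\ge0$ and any $M\ge1$,*

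$$
\mathbb E\big[\mathsf B[\Delta]^2\,\langle w\rangle_M(Z,R)\big]\le2\iint\frac{\Delta^2}D\,\langle w\rangle_{M+1}\,dx\,dr.\tag{13}
$$

*In particular, $\mathbb E\,\mathsf B[\Delta]^2\le4\iint\Delta^2/D$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$
\mathsf A[\sigma]^2\le\frac{R^2}{p(Z,R)}\iint_{r>R}\log^2\!\Big(\frac rR\Big)\,\psi_{x,r}(Z)\,h\,\sigma^2\,\frac{dx\,dr}{r^2}.
$$

If $r>R$ and $|x-Z|<r$, then $R\,\langle w\rangle_M(Z,R)\le r\,\langle w\rangle_{M+1}(x,r)$. Integrate against the density $p(Z,\rho)/\rho$ of $R$, and use $\int_0^r\log^2(r/\rho)\,d\rho=2r$. This gives

$$
\mathbb E\big[\mathsf A[\sigma]^2\langle w\rangle_M(Z,R)\big]\le2\,\mathbb E\iint_{r>\rho_0(Z)}\psi_{x,r}(Z)\,h\,\sigma^2\,\langle w\rangle_{M+1}\,dx\,dr.\tag{14}
$$

Since $\mathbb E\psi_{x,r}(Z)h=mh\le D$, inequality (13) follows. Its last consequence is the case $w=1$, $M=1$.

To bound $\dot R_0$, we apply (14) with $w=1$ and $M=1$ to each of its two terms. Let $\mathcal A$ be the set of $(x,r)$ such that $|z-x|<r$ and $r>\rho_0(z)$ for some atom $z$ of $\mu$. The integrand of (14) vanishes outside $\mathcal A$. Since $(\psi')^2/\psi\le64\sqrt\psi$, the contribution of the first term is at most a constant times

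$$
\Sigma:=\mathbb E\Big[\dot Z^2\iint_{\mathcal A}\sqrt{\psi_{x,r}(Z)}\;h\,\frac{dx\,dr}{r^2}\Big].
$$

For the second term, we have $\dot m=\mathbb E[\psi_{x,r}'(Z)\dot Z]$. The Cauchy–Schwarz inequality gives

$$
\dot m^2\le64\,m\,r^{-2}\,\mathbb E\big[\dot Z^2\sqrt{\psi_{x,r}(Z)}\big].
$$

Its contribution is therefore $\lesssim\iint_{\mathcal A}mh\,\dot m^2/(D+m)^2\lesssim\Sigma$ as well.

If $(x,r)\in\mathcal A$ and $\psi_{x,r}(Z)>0$, then for the corresponding atom $z$, Lemma 10 gives $a(Z)\le16(a(z)+2r)\lesssim r$. By (9), the double integral in $\Sigma$ is

$$
\lesssim\int_{ca(Z)}^\infty\big(a(Z)/r\big)^{1/4}\,\frac{dr}r\lesssim1 .
$$

Hence $\Sigma\lesssim\mathbb E\dot Z^2$. ∎

### A.4. Proof of Theorem 7

Until the last step, all input regressors take finitely many values.

**Step 1: the demands.** Let $f$ be unfair. Since $\ell_s\le\ell_{\max}$ and $\theta\le1$,

$$
D_\star\le D_s\le\frac2\theta D_\star,\qquad\sum_s\pi_sD_s\le2D_\star.\tag{15}
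$$

Suppose that one of $Q_s(u),\bar Q(u)$ is at most $t$ and the other exceeds $t+r$. Then $\ell_s(u)>r$ and $|t-\bar Q(u)|\le\ell_s(u)$, so $\varphi(\bar Q(u),\ell_s(u);t,r)\ge1/3$. The set of such $u$ thus has measure at most $3D[\ell_s](t,r)$. It follows that $\mu_s$ and $\bar\nu$ are $(D_s,3/\beta)$-close.

Lemma 12 therefore applies to each $T_s$, with $M=M(\beta)$ and $w_s(t)=(D_s/D_\star)(t,a_\star(t))$. The scale $a_\star$ does not depend on $s$, so (15) gives the pointwise bounds

$$
w_s\le2/\theta,\qquad\sum_s\pi_sw_s\le2.\tag{16}
$$

**Step 2: accuracy.** We have $\ell_{\max}^2\le\pi^{-1}\sum_s\pi_s\ell_s^2$ and $\theta\ge\pi$. Hence $|D_\star|\lesssim\beta\theta\,d(f)^2/\pi$. By Lemma 11(i) and (15), the same bound holds for $\|\tilde Z-Z\|^2$ and for $W_2^2(\bar\nu,\kappa)$. The increasing map $T_s$ is optimal from $\tilde\mu_s$ to $\kappa$, so

$$
\begin{aligned}
\|\Pi f-f\|&\le\|\tilde Z-Z\|+\Big(\sum_s\pi_sW_2^2(\tilde\mu_s,\kappa)\Big)^{1/2}\\
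&\le2\|\tilde Z-Z\|+d(f)+W_2(\bar\nu,\kappa)\le\big(1+C\sqrt{\beta\theta/\pi}\big)\,d(f).
\end{aligned}\tag{17}
$$

Choose $\beta\le1$ with $C\sqrt\beta\le1-(1+\varepsilon)^{-1/2}$. Since $\theta/\pi\le\alpha$ and $\alpha\ge1+\varepsilon$, the last factor in parentheses is at most $\sqrt\alpha$.

**Step 3: differentiating along a segment.** Let $f_\tau=f+\tau v$ for $\tau\in[0,1]$. After removing finitely many values of $\tau$, we are left with open intervals on which:

- in each group, the order of the distinct trajectories $\tau\mapsto f_\tau(x,s)$ is constant;
- $Q_s,\bar Q,\ell_s,\ell_{\max}$ are step functions on a fixed partition of $(0,1)$, with values affine in $\tau$;
- each value of $\ell_s$ and of $\ell_{\max}$ is either identically zero or positive.

On such an interval, $f_\tau$ is either always fair or never fair. In the first case $\Pi f_\tau=f_\tau$, so we consider the second. Since $\dot Q_s(u)$ is the slope of the trajectory of rank $u$,

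$$
\int\dot{\bar Q}^2+\sum_s\pi_s\int\dot\ell_s^2=\sum_s\pi_s\int\dot Q_s^2=\|v\|^2,\qquad\int\dot\ell_{\max}^2\le\frac{\|v\|^2}\pi .
$$

For $\ell>0$ we have $|\dot\varphi|\le3\varphi\,(|\dot\ell|+|\dot c|)/\ell$, and hence $\iint\dot\varphi^2/\varphi\lesssim\dot\ell^2+\dot c^2$. By the Cauchy–Schwarz inequality, $\dot D^2/D$ is subadditive under sums and integrals of demands. Writing $\Delta_s=\dot D_s-\dot D_\star$, we obtain

$$
\iint\frac{\dot D_\star^2}{D_\star}\lesssim\frac\theta\pi\|v\|^2,\qquad\sum_s\pi_s\iint\frac{\Delta_s^2}{D_s}\lesssim\|v\|^2.\tag{18}
$$

We now check differentiability for each of the $k+1$ smoothings. For $\kappa$, the score is $\bar Q(u)$ with $u$ uniform. Let $m_0$ be the smallest probability of a trajectory. Then $\psi_{x,r}(Z)\le m/m_0$, and so

$$
\psi_{x,r}(Z)h\le\frac D{m_0},\qquad
\big|\partial_\tau(\psi_{x,r}(Z)h)\big|\le|\psi'_{x,r}(Z)\dot Z|+\frac{|\dot m|+|\dot D|}{m_0}.\tag{19}
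$$

Both left-hand sides vanish unless $|x-Z|<r$. Both right-hand sides are $O(1/r)$ for $r$ bounded away from zero, locally uniformly in $\tau$. By dominated convergence, $\Lambda(Z,\rho)$ is $C^1$ in $(\tau,\rho)$. Since $p>0$, the radius $R$ is $C^1$ in $\tau$, with the derivative given in Section A.3.

Let $\zeta=\dot Z+\dot R\xi$ be the velocity of $\tilde Z$. We have $F_{\tilde\mu}(t)=\mathbb EF_\xi((t-Z)/R)$, where $F_\xi$ is the CDF of $\xi$. Locally uniformly in $\tau$, the radius $R$ is bounded away from zero, and $\dot R$ is bounded in $L^2$ by Lemma 13 and (18). Also, $R$ has no atom given $Z$. The derivative of the integrand is thus uniformly integrable, and almost surely continuous at each $(\tau,t)$. It follows that $F_{\tilde\mu}(t)$ is $C^1$ in $(\tau,t)$, with

$$
\partial_\tau F_{\tilde\mu}(t)=-q(t)\,\mathbb E[\zeta\mid\tilde Z=t].\tag{20}
$$

**Step 4: bounding the derivative.** Let $Q_\kappa=F_\kappa^{-1}$, and let $U=F_{\tilde\mu_S}(\tilde Z)$, which is uniform. Then $\Pi f_\tau=Q_\kappa(U)$. The chain rule and (20) give

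$$
\partial_\tau\Pi f_\tau=\dot Q_\kappa(U)+T_S'(\tilde Z)\big(\zeta-\mathbb E[\zeta\mid\tilde Z,S]\big).\tag{21}
$$

By (20) applied to $\kappa$, the function $\dot Q_\kappa$ is a conditional expectation of the velocity of the jittered barycenter. Jensen's inequality, Lemma 13 and (18) yield

$$
\|\dot Q_\kappa(U)\|^2\lesssim\int\dot{\bar Q}^2+\iint\frac{\dot D_\star^2}{D_\star}\lesssim\frac\theta\pi\|v\|^2 .
$$

Since $T'_S(\tilde Z)$ is a function of $(\tilde Z,S)$, the second term of (21) has norm at most $\|T_S'(\tilde Z)\zeta\|$. We have $|\zeta|\le|\dot Z|+2|\dot R|$, and this bound does not involve $\xi$. Write $\mathbb E_s$ for the expectation given $S=s$, and $\mathsf B_s$ for the operator of Section A.3 in group $s$. Integrating first over $\xi$ with Lemma 12, we get

$$
\|T_S'(\tilde Z)\zeta\|^2\lesssim_\beta\sum_s\pi_s\,\mathbb E_s\Big[\big(\dot Z^2+\dot R_0^2+\mathsf B_s[\Delta_s]^2+\mathsf B_s[\dot D_\star]^2\big)\langle w_s\rangle_M(Z,R)\Big].
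$$

For the first three terms we use $w_s\le2/\theta$. By Lemma 13 and (18), they contribute $\lesssim_\beta\|v\|^2/\theta$.

For the last term we use (13), the inequality $D_s\ge D_\star$, and the averaged bound in (16). Its contribution is at most

$$
2\iint\frac{\dot D_\star^2}{D_\star}\sum_s\pi_s\langle w_s\rangle_{M+1}\,dx\,dr\lesssim_\beta\frac\theta\pi\|v\|^2 .
$$

Since $\theta^2\le\pi$ and $\beta$ depends only on $\varepsilon$, we conclude that

$$
\|\partial_\tau\Pi f_\tau\|^2\lesssim_\varepsilon\Big(\frac1\theta+\frac\theta\pi\Big)\|v\|^2\le\frac2\theta\|v\|^2 .
$$

Set $L=C_\varepsilon\theta^{-1/2}$, which is the value in the statement. By Minkowski's inequality, $\tau\mapsto\Pi f_\tau$ is $L\|v\|$-Lipschitz on each open interval.

This bound extends to the endpoints. At an endpoint where $f_\tau$ is fair, (17) and the continuity of $d$ give continuity in norm. At any other endpoint, the demands are positive and continuous in $\tau$. The first bound in (19) and dominated convergence then show that $\Lambda$, the radii and the smoothed CDFs are continuous there. So $\Pi f_\tau$ is pointwise continuous, and Fatou's lemma applies. Summing over the intervals gives $\|\Pi(f+v)-\Pi f\|\le L\|v\|$.

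**Step 5: extension.** We have proved (5) for finitely supported profiles. Given any profile $\boldsymbol\mu$ with finite second moments, choose finitely valued maps $\gamma_n:\mathbb R\to\mathbb R$ converging to the identity in every $L^2(\mu_s)$. Let $\boldsymbol\mu_n$ be the image of $\boldsymbol\mu$ under $\gamma_n$. By (5), the sequence $\Phi_s^{\boldsymbol\mu_n}(\gamma_n(z),\omega)$ is Cauchy in mean square when $z\sim\mu_s$. Define $\Phi_s^{\boldsymbol\mu}$ as its limit, which by (5) does not depend on the choice of $(\gamma_n)$. Since $\mathcal G$ is closed and $d$ is continuous, fairness, (17) and (5) all pass to the limit. ∎

### A.5. Proof of Theorem 9

Draw $S$ with weights $(\pi_s)$ and then $I$ uniformly in $[N_S]$, independently of the sample. Put $\hat Z=\hat\eta(X_{S,I},S)$ and $Z=\eta(X_{S,I},S)$. Let $Z'$ be such that, given the features and $S=s$, the pair $(Z,Z')$ is the monotone coupling of $\mu^N_s$ and $\mu_s$. With an independent seed, omitted from the notation, the quantity to bound is

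$$
\|\Phi_S^{\hat{\boldsymbol\mu}}(\hat Z)-\Phi_S^{\boldsymbol\mu}(Z)\|
\le\|\Phi_S^{\hat{\boldsymbol\mu}}(\hat Z)-\Phi_S^{\boldsymbol\mu}(Z')\|+\|\Phi_S^{\boldsymbol\mu}(Z')-\Phi_S^{\boldsymbol\mu}(Z)\|.
$$

Given the features, $\hat Z$ and $Z'$ have profiles $\hat{\boldsymbol\mu}$ and $\boldsymbol\mu$. Applying (5) conditionally bounds the first term by $L\|\hat Z-Z\|+L\|Z-Z'\|$. Unconditionally, $Z$ and $Z'$ both have profile $\boldsymbol\mu$, so (5) bounds the second term by $L\|Z-Z'\|$. Finally, $\|\hat Z-Z\|=\|\hat\eta-\eta\|$ and $\|Z-Z'\|^2=\sum_s\pi_s\mathbb EW_2^2(\mu_s^N,\mu_s)$. ∎
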